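# The Instance Complexity of Generalized Condorcet Winner Identification Is Hard to Express and to Compute

Claude

*Autonomous unpublished manuscript*

**Abstract**

The instance complexity of a bandit instance is the least expected number of samples, averaged over relabelings of the arms, that a reliable algorithm needs on it. For best-arm identification with Gaussian arms, it was recently determined up to constants by a short formula. We show that no such result exists for identifying a strict generalized Condorcet winner (GCW) in dueling or multi-dueling bandits. Consider $m$ arms, a fixed query size $k\ge2$ and an error probability $\gamma\le1/10$, and let $R=1+m^{k-1}/\ln(1/\gamma)$. A variant of the lower bound of Haddenhorst, Bengs and Hüllermeier approximates the instance complexity within a factor $\mathcal O(R)$. We prove that, in the worst case, no label-invariant formula with $o(m/\ln m)$ arm indices achieves a factor $o(R)$, whatever functions and aggregations it uses. No single learner achieves it either. Using a recent hardness result for decoding, we also prove that for fixed $\gamma$ the instance complexity is NP-hard to approximate within $m^{1/401}$, given all winning probabilities. The negative results hold already for random utility models that are consistent with a total order of the arms, with ties allowed.

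## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly selects one of $m$ arms and receives a random reward. In the *dueling* variant it selects two arms and learns only which of them wins. In the *multi-dueling* variant it selects a set $S$ of $k$ arms, and arm $i\in S$ wins with an unknown probability $\mathbf P(i|S)$. An arm that is the most likely winner of every set containing it is a *generalized Condorcet winner* (GCW) [1, 14].

A central question about identifying a best arm is how the required number of samples depends on the instance. Chen and Li [8] formalized it through the *instance complexity*. The algorithm may be tailored to the instance, but it must be reliable on all instances, and the arms are presented in random order. They conjectured that for Gaussian arms this quantity is given, up to constants, by the sum of the inverse squared gaps and an entropy term. The conjecture was proved in 2026 [2, 23].

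For the GCW, the study of instance-wise lower bounds began with Haddenhorst, Bengs and Hüllermeier [14, Thm. 5.2]. Their bound charges each suboptimal arm the cost of refuting it in its most informative query set. It does not charge for finding that set. For $k=2$, Saad, Thuot and Verzelen [22] ask for the true dependence of the sample complexity on the preference matrix, and they give a refined expression that includes a search cost. One might expect further refinements to end in a characterization, as they did for Gaussian arms.

In this paper, we prove that they cannot. In the worst case, the bound of [14] is already as accurate as any formula in a very large class. Moreover, the instance complexity is NP-hard to approximate within a polynomial factor, even for dueling bandits. The reason is that cheap comparisons among irrelevant arms can reveal where an expensive, decisive comparison is located. Deciding whether they do so can encode graph isomorphism and the decoding of linear codes.

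Section 2 discusses earlier work. Section 3 defines the problem and summarizes the results. Section 4 turns graphs into multi-dueling instances. Section 5 derives the impossibility results, Section 6 gives the matching upper bounds, and Section 7 concludes. The proofs are in the appendix.

## 2 Related Work

For dueling bandits, Karnin [17] searches for a strong opponent of each arm and then verifies the outcome. Section 6 is a version of this method. Maiti et al. [19] give a bound in terms of the gaps to the Condorcet winner. Under strong stochastic transitivity, it matches the lower bound of [14] up to logarithmic factors. The closest work to ours is [22]. Its refined lower bounds concern quantiles of the sample size and are minimax over a class of matrices around the given one. They are therefore compatible with our results on individual instances.

In query complexity, the corresponding benchmark is the unlabeled certificate of [13]. It is known that knowing an input up to relabeling can give polynomial savings in detecting substructures [4], and our Theorem 5.3 is a statement of this kind. Brukhim et al. [6] prove hardness results for bandits with general classes of reward functions. Our Theorems 5.1 and 5.2 instead concern one standard problem and the value of its benchmark on an explicitly given instance. We know of no earlier result of this type for dueling or multi-dueling bandits.

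Several of our tools come from other areas. The graph gadgets are due to Cai, Fürer and Immerman [7], and we use Hella's bijective game [15]. Our formulas resemble the tensor languages of [11]. Secret sharing from linear codes is classical [20], and Hirahara [16] used secret sharing to prove NP-hardness of computing complexity measures. Our lower bound uses the link between bounded indistinguishability and low-degree polynomials [5]. Related low-degree estimates for noisy decision trees appear in [12].

## 3 The Instance Complexity of GCW Identification

### 3.1 Probability Models

Throughout, $k\ge2$ is fixed, $m\ge k$ and $\gamma\in(0,1/10]$. Unless stated otherwise, the positive constants $c,C,m_0$ and those in asymptotic notation depend only on $k$. They may change between occurrences.

Let $[m]_k$ be the family of $k$-subsets of $[m]$. A *model* $\mathbf P$ consists of a distribution $\mathbf P(\cdot|S)$ on each $S\in[m]_k$. Distances between models are measured entrywise. We use two classes of models.

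- The class $\mathcal C$ contains the models with a *strict GCW*. This is an arm $i^*$ with $\mathbf P(i^*|S)>\mathbf P(j|S)$ for all $S\ni i^*$ and $j\in S\setminus\{i^*\}$.
- The subclass $\mathcal C_0\subseteq\mathcal C$ contains the models with three further properties. First, some total order $\succ$ satisfies $\mathbf P(i|S)\ge\mathbf P(j|S)$ whenever $i,j\in S$ and $i\succ j$. Second, $\mathbf P$ is a *random utility model*: $\mathbf P(i|S)$ is the probability that $i$ is the top element of $S$ in one random ranking of $[m]$. Third, all probabilities lie in $[\frac1{2k},\frac3{2k}]$.

For $\mathbf P\in\mathcal C$ and $l\ne i^*$, put
$$\Delta_l:=\max_{S\ni l}\max_{j\in S}\big(\mathbf P(j|S)-\mathbf P(l|S)\big),\qquad H(\mathbf P):=\sum_{l\ne i^*}\Delta_l^{-2},\qquad R:=1+\frac{m^{k-1}}{\ln(1/\gamma)}.$$
On $\mathcal C_0$, the instance-wise bound of [14, Thm. 5.2] is of order $H(\mathbf P)\ln(1/\gamma)$.

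### 3.2 Problem Formulation

An algorithm $\mathcal A$ adaptively chooses sets $S_t\in[m]_k$ and observes fresh samples $X_t\sim\mathbf P(\cdot|S_t)$. It may be randomized. After $T^{\mathcal A}$ queries it returns an arm. It is *$\gamma$-correct* if, on every $\mathbf P\in\mathcal C$, it returns the GCW with probability at least $1-\gamma$. For a permutation $\pi$ of $[m]$, define $\pi\mathbf P$ by $(\pi\mathbf P)(\pi(i)|\pi(S))=\mathbf P(i|S)$.

**Definition 3.1 (Instance complexity, following [8]).** For $\mathbf P\in\mathcal C$, let
$$\overline T(\mathcal A,\mathbf P):=\frac1{m!}\sum_\pi\mathbb E_{\pi\mathbf P}[T^{\mathcal A}],\qquad L(\mathbf P,\gamma):=\inf_{\mathcal A\ \gamma\text{-correct}}\overline T(\mathcal A,\mathbf P).$$
A function $\Phi$ *approximates $L$ within a factor $\kappa$* on a class if $\Phi\le L\le\kappa\Phi$ on that class.

**Definition 3.2 (Formulas).** A *formula with $r$ indices* is a function $\varphi(\mathbf P,a)$ of a model and a tuple $a\in[m]^r$, with values in any set, that is obtained by finitely many applications of these rules.

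1. The indicator $\mathbf 1\{a_s=a_t\}$ is a formula. So is $\mathbf P(a_{s_1}|\{a_{s_1},\dots,a_{s_k}\})$, read as $0$ if the $k$ arms are not distinct.
2. Any function of finitely many formulas is a formula.
3. If $\varphi$ is a formula and $s\in[r]$, then so is the multiset of the $m$ values of $\varphi$ obtained by letting $a_s$ range over $[m]$.

A *closed formula* is a real-valued formula that does not depend on $a$. Formulas may depend arbitrarily on $m$, $k$ and $\gamma$.

Rules 2 and 3 cover sums, extrema, order statistics and entropies. Indices may be reused, the depth is unrestricted, and the functions need not be computable. The quantity $H$ needs $k$ indices. The complexity measures of [17, 19, 22] need two, because they depend only on the multiset of sorted rows of the preference matrix. With $m$ indices one can list all relabelings of $\mathbf P$, and hence express $L$ itself.

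### 3.3 Overview of Results

Table 1 summarizes how closely $L$ can be approached. The lower bounds hold on $\mathcal C_0$ and the upper bounds on $\mathcal C$.

**Table 1:** Best possible worst-case factor relative to $L(\mathbf P,\gamma)$

| Method | Factor | Condition | References |
|---|---|---|---|
| Formula with $r$ indices | $\Theta(R)$ | $k\le r\le cm/\ln m$ | Thms. 5.1, 6.1 |
| Polynomial-time computation | larger than $m^{1/401}$ | $\gamma$ fixed, $\mathrm P\ne\mathrm{NP}$ | Thm. 5.2 |
| Polynomial-time computation | $\mathcal O(m^{k-1})$, not $o(m^{k-1})$ | $\gamma$ fixed, graph isomorphism $\notin\mathrm P$ | Thms. 5.2, 6.1 |
| One learner for all instances | $\Theta(R)$ | all $\Delta_l\ge2^{-2^m}$ | Thms. 5.3, 6.1 |

In particular, a formula with a bounded number of indices can determine $L$ up to constants if and only if $\ln(1/\gamma)\in\Omega(m^{k-1})$.

## 4 Probability Models Built from Graphs

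In our instances, arm $1$ is the GCW and arms $2,\dots,m-1$ are comparatively cheap to refute. Arm $m$ is tied or almost tied for first place in every set containing it, with one exception. The cheap comparisons display a graph, which may help to locate the exceptional set.

Let $m\ge8k$, $V:=\{k,\dots,m-1\}$, $\alpha:=1/(16m^{k+1})$ and $\beta:=\alpha^2$. The construction takes the following data:

- a graph $G$ on $V$ with a proper coloring $\lambda:V\to[m-k]$, extended by $\lambda(i):=m-i$ for $i<k$;
- a set $Z\subseteq V$ of size $k-1$, called the *needle*;
- *signs* $\sigma\in\{-1,0,1\}^V$ and a number $h\in(0,\beta]$.

Let $e(i,S):=1$ if $S=\{2,\dots,k-1\}\cup\{i,j\}$ for an edge $ij$ with $\lambda(i)>\lambda(j)$, and let $e(i,S):=0$ otherwise. For $i\in S$ define
$$u(i,S):=\begin{cases}\alpha\big(2\lambda(i)+e(i,S)\big)+\beta\sigma_i\mathbf 1\{i\in V,\ S=[k-1]\cup\{i\}\},& m\notin S,\\[2pt] hm^{-k}\,\mathbf 1\{i=1\}-h\,\mathbf 1\{i=m,\ S=Z\cup\{m\}\},& m\in S.\end{cases}$$
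The model $\mathbf P(G,Z,\sigma)$ is $\mathbf P_u$, where
$$\mathbf P_u(i|S):=\frac1k\Big(1+u(i,S)-\frac1k\sum_{j\in S}u(j,S)\Big).\tag{1}$$

Automorphisms of $G$ are understood to preserve colors and to fix the arms outside $V$. For an automorphism $\theta$, the definitions give
$$\theta\,\mathbf P(G,Z,\sigma)=\mathbf P(G,\theta(Z),\sigma\circ\theta^{-1}).\tag{2}$$

**Lemma 4.1.** *The model $\mathbf P(G,Z,\sigma)$ belongs to $\mathcal C_0$. Its GCW is arm $1$, $\Delta_m=h/k$, and $\Delta_l\ge\alpha/(2k)$ for $1<l<m$.*

### 4.1 Lower Bounds

Testing one candidate for the needle costs about $h^{-2}$ samples, and reading one sign costs about $\beta^{-2}$. A learner can also spread its samples adaptively over many signs without reading any of them reliably. The next result covers all these strategies.

**Proposition 4.2.** *Fix $G$ and $h$. Let $(Z,\sigma)$ be random, with $Z$ uniform on a family of $M$ sets. Suppose that, for a positive integer $d\ge2\log_2M$, every tuple of at most $d$ entries of $\sigma$ is independent of $Z$. Then every $\gamma$-correct $\mathcal A$ satisfies*
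$$\mathbb E_{Z,\sigma}\,\mathbb E_{\mathbf P(G,Z,\sigma)}[T^{\mathcal A}]\ \ge\ \tfrac1{60}\min\{Mh^{-2},\,d\beta^{-2}\}.$$
*This remains true if each model is perturbed by a sufficiently small amount, which does not depend on $\mathcal A$ or $\gamma$.*

If $\sigma\equiv0$, then $d$ can be arbitrarily large and the bound is $Mh^{-2}/60$.

### 4.2 Upper Bounds and Further Prerequisites

A learner that knows the instance up to relabeling can afford to reconstruct $G$. It is then uncertain only about an automorphism.

**Proposition 4.3.** *Let $\mathbf P=\mathbf P(G,Z,\sigma)$. Suppose some procedure always uses at most $B$ samples and, for every automorphism $\theta$ of $G$, returns $\theta(Z)$ with probability at least $9/10$ when run on $\theta\mathbf P$. Then*
$$L(\mathbf P,\gamma)\le C\big(B+h^{-2}\ln(1/\gamma)\big).$$
*The same bound holds on a neighborhood of $\mathbf P$ that does not depend on $\gamma$.*

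If all automorphisms fix $Z$, we may take $B=0$.

We next amplify one unknown bit into many possible needles. A *switch* is a properly colored graph $W$ with a distinguished color class $\{w_0,w_1\}$, whose elements are its *handles*. For $b\ge1$, build $G(W,b)$ as follows.

1. Take disjoint copies $W_{p,q}$ of $W$ for $(p,q)\in[k-1]\times[b]$, with pairwise disjoint sets of colors.
2. For each $p$, add vertices $z_{p,x}$, $x\in\{0,1\}^b$, of one new color. For every $q$, join $z_{p,x}$ to the handle $w_{x_q}$ of $W_{p,q}$.
3. Fill up $V$ with isolated vertices of a new color.

We always choose $m$ so that these vertices fit into $V$. The needle is $Z:=\{z_{p,\mathbf 0}:p\in[k-1]\}$.

**Lemma 4.4.** *Every automorphism of $G(W,b)$ restricts to an automorphism of each $W_{p,q}$, and every choice of automorphisms of the copies extends to $G(W,b)$. The image of $z_{p,\mathbf 0}$ is $z_{p,x}$, where $x_q=1$ exactly if the handles of $W_{p,q}$ are exchanged.*

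## 5 Lower Bounds on the Approximation Factor

Our first theorem needs no assumption from complexity theory.

**Theorem 5.1.** *For every $m\ge m_0$ there are $\mathbf P,\mathbf P'\in\mathcal C_0$ such that*

*(i) $\Phi(\mathbf P)=\Phi(\mathbf P')$ for every closed formula $\Phi$ with at most $cm/\ln m$ indices;*

*(ii) $L(\mathbf P,\gamma)\ge cR\cdot L(\mathbf P',\gamma)$ for every $\gamma\in(0,1/10]$.*

*Statement (ii) remains true for all models in sufficiently small neighborhoods of $\mathbf P$ and $\mathbf P'$.*

The switch in the proof carries one graph on each handle. If the two graphs are isomorphic, the handles cannot be told apart, and the learner must search through $\Omega(m^{k-1})$ sets. Otherwise the cheap comparisons determine the needle. By [7], formulas cannot distinguish the two cases.

Both models contain ties. Adding to $u$ an arbitrarily small term that strictly decreases along the total order gives members of $\mathcal C_0$ without ties. Hence a formula as in (i) that is continuous at $\mathbf P$ and $\mathbf P'$ loses the factor $cR$ on tie-free models as well. These satisfy the assumption $\exists\mathrm{GCW}\wedge\Delta^0$ of [14].

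The second theorem concerns arbitrary efficient computations.

**Theorem 5.2.** *Fix $k\ge2$ and $\gamma\in(0,1/10]$. Let the input be the full table of a model $\mathbf P\in\mathcal C_0$, with rational entries of $\mathcal O(\ln m)$ bits.*

*(a) Approximating $L(\mathbf P,\gamma)$ within a factor $m^{1/401}$ is NP-hard.*

*(b) If $L(\mathbf P,\gamma)$ can be approximated within a factor $o(m^{k-1})$ in polynomial time, then graph isomorphism is in $\mathrm P$.*

In part (a), the signs are shares of a secret that specifies the needle. The least number of shares that reveal one bit of it is the optimum of a nearest codeword problem. The exponent comes from the hardness of that problem proved in [21], and we have not tried to optimize it.

Finally, the same construction rules out an instance-optimal learner, even one with unlimited computing power.

**Theorem 5.3.** *Let $m\ge m_0$. For every $\gamma$-correct $\mathcal A$ there is $\mathbf P\in\mathcal C_0$, with all $\Delta_l\ge m^{-C}$, such that $\overline T(\mathcal A,\mathbf P)\ge cR\cdot L(\mathbf P,\gamma)$.*

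## 6 Upper Bounds on the Approximation Factor

The factor $R$ is attained by combining the arguments of [14] and [17]. We give the details because sharpness up to constants requires a bound without logarithmic losses.

Let $\mathrm{Test}(S,j,l,\varepsilon,\delta)$ query $S$ exactly $\lceil32\varepsilon^{-2}\ln(1/\delta)\rceil$ times. It *passes* if the empirical mean of $\mathbf 1\{X=j\}-\mathbf 1\{X=l\}$ is at least $\varepsilon/2$.

**Algorithm 1** (Search and refute)

**Input:** $\gamma$ and weights $\nu_1,\nu_2,\ldots>0$ with $\sum_s\nu_s\le1$. The default is $\nu_s=\frac1{s(s+1)}$.

Each arm $l$ has a process that runs stages $s=1,2,\dots$ as follows.

1. Regard each pair $(S,j)$ with $l\in S$ and $j\in S\setminus\{l\}$ as a bandit arm with reward $\mathbf 1\{X=j\}-\mathbf 1\{X=l\}$.
2. Select a pair by median elimination [9], with accuracy $2^{-s}$ and error probability $1/16$.
3. Eliminate $l$ if $\mathrm{Test}(S,j,l,2^{-s},\gamma\nu_s/2)$ passes.

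The processes of the surviving arms take turns drawing one sample each. When only one arm survives, it is returned.

**Theorem 6.1.** *Every $\mathbf P\in\mathcal C$ satisfies*
$$c\,H(\mathbf P)\ln(1/\gamma)\ \le\ L(\mathbf P,\gamma)\ \le\ CR\cdot H(\mathbf P)\ln(1/\gamma).$$
*Algorithm 1 is $\gamma$-correct and terminates almost surely on $\mathcal C$. With the default weights, it satisfies $\mathbb E_{\mathbf P}[T^{\mathcal A}]\le CR\cdot L(\mathbf P,\gamma)$ whenever all $\Delta_l\ge2^{-2^m}$.*

## 7 Conclusion

For every fixed query size, we determined how accurately formulas with at most $cm/\ln m$ indices can describe the instance complexity of GCW identification. The best worst-case factor is of order $1+m^{k-1}/\ln(1/\gamma)$, and a variant of the bound in [14] attains it. We also showed that the instance complexity is NP-hard to approximate within a polynomial factor.

These are worst-case statements. Our instances have polynomially small gaps and are not strongly stochastically transitive, so characterizations remain possible for narrower classes or coarser benchmarks. It is open how much transitivity is needed for one to exist. It is also open whether NP-hardness extends to the factor $m^{1-\varepsilon}$ for dueling bandits.

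## A Auxiliary Results

**Lemma A.1.** *Suppose $|u|,|u'|\le1/(4m^k)$. Then $\mathbf P_u$ is a random utility model with probabilities in $[\frac1{2k},\frac3{2k}]$, and for every $S$,*
$$\mathrm{KL}\big(\mathbf P_u(\cdot|S),\mathbf P_{u'}(\cdot|S)\big)\le\sum_{i\in S}\frac{(\mathbf P_u(i|S)-\mathbf P_{u'}(i|S))^2}{\mathbf P_{u'}(i|S)}\le\sum_{i\in S}\big(u(i,S)-u'(i,S)\big)^2.$$

*Proof.* By (1), $|\mathbf P_u(i|S)-1/k|\le1/(2km^k)$. This gives the stated range. It also shows that
$$q_S(i):=\tfrac1k+\tbinom mk\big(\mathbf P_u(i|S)-\tfrac1k\big)$$
is a distribution on $S$.

Draw a uniform ranking. If its last $k$ elements form the set $S$, reorder them so that their top element has law $q_S$. Every other $k$-set contains an element ranked above all of $S$, so its winner is unchanged. Hence $i$ now wins in $S$ with probability $1/k+(q_S(i)-1/k)/\binom mk=\mathbf P_u(i|S)$.

The first inequality is $\mathrm{KL}\le\chi^2$. For the second, the denominators are at least $1/(2k)$, and centering a vector does not increase its Euclidean norm. So the middle term is at most $2/k\le1$ times the right-hand side. ∎

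**Lemma A.2.** *Let $\mu=\mathbf P(j|S)-\mathbf P(l|S)$. If $\mu\le0$, then $\mathrm{Test}(S,j,l,\varepsilon,\delta)$ passes with probability at most $\delta$. If $\mu\ge3\varepsilon/4$, it passes with probability at least $1-\delta$.*

*Proof.* By Hoeffding's inequality, the mean of $n$ samples in $[-1,1]$ deviates by $\varepsilon/4$ or more in a given direction with probability at most $e^{-n\varepsilon^2/32}$. ∎

We use two further standard facts. The first is the chain rule (cf. [18, Lemma 1]). The divergence between the laws of a run up to time $N$ under $\mathbf P$ and under $\mathbf P'$ equals
$$\sum_S\mathbb E_{\mathbf P}[N_S]\,\mathrm{KL}\big(\mathbf P(\cdot|S),\mathbf P'(\cdot|S)\big),\tag{3}$$
where $N_S$ counts the queries of $S$ up to that time.

The second is symmetrization. Let $\mathcal A^{\rm sym}$ run $\mathcal A$ after a uniformly random relabeling and translate its answer back. If $\mathcal A$ is $\gamma$-correct, so is $\mathcal A^{\rm sym}$, and
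$$\mathbb E_{\pi\mathbf P}[T^{\mathcal A^{\rm sym}}]=\overline T(\mathcal A,\mathbf P)\quad\text{for all }\pi.\tag{4}$$

## B Proofs for Section 4

*Proof of Lemma 4.1.* We have $|u|\le2m\alpha=1/(8m^k)$, so Lemma A.1 applies. Order $[m-1]$ by decreasing $\lambda$, breaking ties arbitrarily, and place $m$ last.

Let $i,j\in S$ and $m\notin S$. If $\lambda(i)>\lambda(j)$, then $u(i,S)-u(j,S)\ge\alpha-\beta\ge\alpha/2$. If $i\ne j$ and $\lambda(i)=\lambda(j)$, then $i$ and $j$ are non-adjacent vertices of $V$. Neither has an edge term or a sign term in $S$, so $u(i,S)=u(j,S)$.

In a set containing $m$, arm $1$ has positive utility if it is present, arm $m$ has non-positive utility, and all other arms have utility zero. The claims now follow from $\mathbf P_u(i|S)-\mathbf P_u(j|S)=(u(i,S)-u(j,S))/k$. ∎

In the next two proofs, $\mathbf Q_\sigma$ denotes the model obtained by setting $h=0$. It does not depend on $Z$. We write $\mathbf Q:=\mathbf Q_{\mathbf 0}$.

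*Proof of Proposition 4.2.* Let $K:=\min\{Mh^{-2},d\beta^{-2}\}$ and $N:=\lfloor K/8\rfloor\ge K/16$. If $\mathcal A$ stops before time $N$, let it continue querying a fixed set until then. Let $\mathcal E$ be the event that $T^{\mathcal A}\le N$ and $\mathcal A$ returns arm $1$.

**Claim 1:** $\mathbb P_{\mathbf Q_\sigma}(\mathcal E)\le\gamma$ for every $\sigma$.

**Proof of Claim 1:** Under $\mathbf Q_\sigma$, every set containing $m$ has a uniform winner. Setting $u(m,S)=\eta>0$ on all these sets makes $m$ a strict GCW, so that $\mathcal E$ has probability at most $\gamma$. Since $\mathcal E$ depends on at most $N$ samples, its probability is continuous in the model. Let $\eta\to0$. ■

For each possible needle $Y$, let $F_Y(\sigma):=\mathbb E_{\mathbf Q_\sigma}[N_{Y\cup\{m\}}]/N$. Then $\sum_YF_Y(\sigma)\le1$.

**Claim 2:** $\mathbb E_{Z,\sigma}[F_Z(\sigma)]\le3/M$.

**Proof of Claim 2:** Write $\mathbf Q_\sigma(i|S)=\mathbf Q(i|S)+D_\sigma(i,S)$. Here $D_\sigma$ is linear in $\sigma$, and $\sum_{i\in S}D_\sigma(i,S)=0$. Each set carries at most one sign term, so Lemma A.1 gives $\sum_iD_\sigma(i,S)^2/\mathbf Q(i|S)\le\beta^2$. For $z\in\mathbb C$, the Cauchy–Schwarz inequality therefore yields
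$$\sum_{i\in S}|\mathbf Q(i|S)+zD_\sigma(i,S)|\le\Big(\sum_{i\in S}\frac{|\mathbf Q(i|S)+zD_\sigma(i,S)|^2}{\mathbf Q(i|S)}\Big)^{1/2}\le(1+|z|^2\beta^2)^{1/2}.\tag{5}$$

For fixed internal randomness of $\mathcal A$, the observations $x_1,\dots,x_{t-1}$ determine $S_t$. So $F_Y(\sigma)$ is the average, over that randomness, of
$$\sum_{x_1,\dots,x_N}\frac{N_{Y\cup\{m\}}}{N}\prod_{t=1}^N\big(\mathbf Q(x_t|S_t)+D_\sigma(x_t,S_t)\big).$$
This expression defines $F_Y$ as a polynomial, which we may evaluate at complex arguments. Apply (5) to the sum over $x_N$, then to the sum over $x_{N-1}$, and so on. For $|z|=2$ and $\sigma\in\{-1,0,1\}^V$, this gives
$$\sum_Y|F_Y(z\sigma)|\le(1+4\beta^2)^{N/2}\le e^{2N\beta^2}\le e^{d/4}.$$

Let $F_{Y,j}$ be the homogeneous part of $F_Y$ of degree $j$, so that $F_Y(z\sigma)=\sum_jz^jF_{Y,j}(\sigma)$. Cauchy's integral formula on the circle $|z|=2$ gives $\sum_Y|F_{Y,j}(\sigma)|\le2^{-j}e^{d/4}$. With $F_Y^{\le d}:=\sum_{j\le d}F_{Y,j}$, we obtain
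$$\sum_Y|F_Y(\sigma)-F_Y^{\le d}(\sigma)|\le2^{-d}e^{d/4}\le2^{-d/2}\le\frac1M.\tag{6}$$

Each monomial of $F_Y^{\le d}$ involves at most $d$ signs and is thus independent of $Z$. Using (6) twice,
$$\mathbb E[F_Z(\sigma)]\le\mathbb E[F_Z^{\le d}(\sigma)]+\frac1M=\frac1M\sum_Y\mathbb E[F_Y^{\le d}(\sigma)]+\frac1M\le\frac1M\Big(1+\frac1M\Big)+\frac1M\le\frac3M.\quad■$$

The models $\mathbf Q_\sigma$ and $\mathbf P(G,Z,\sigma)$ differ only on $Z\cup\{m\}$ and on the sets containing both $1$ and $m$. By (3) and Lemma A.1, the divergence between the runs under them is at most $Nh^2F_Z(\sigma)+Nh^2m^{-2k}$. By Claim 2 and $M\le m^{k-1}$, its average over $(Z,\sigma)$ is at most $4Nh^2/M\le1/2$. Pinsker's inequality, Jensen's inequality and Claim 1 give
$$\mathbb E_{Z,\sigma}\,\mathbb P_{\mathbf P(G,Z,\sigma)}(\mathcal E)\le\gamma+\tfrac12\le0.6.$$

A perturbation of size $\eta$ changes this probability by at most $Nk\eta$. For small enough $\eta$, the probability is therefore at most $0.61$, and arm $1$ is still a strict GCW.

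On the other hand, correctness and Markov's inequality give $\mathbb P(\mathcal E)\ge0.9-\mathbb E[T^{\mathcal A}]/N$ in each of these models. Averaging shows that the expected sample size is at least $0.29N\ge K/60$. ∎

*Proof of Proposition 4.3.*

**Claim:** Every permutation $\theta$ with $\theta\mathbf Q=\mathbf Q$ is an automorphism of $G$.

**Proof of the Claim:** Arm $m$ is the only arm all of whose sets are uniform under $\mathbf Q$. Indeed, every other arm lies in a set that contains $1$ and avoids $m$. So $\theta$ fixes $m$.

In a set avoiding $m$, we have $\mathbf Q(i|S)>\mathbf Q(j|S)$ if and only if $\lambda(i)>\lambda(j)$. Thus $\theta$ preserves this relation on the finite set $[m-1]$, and hence preserves $\lambda$. In particular it fixes $1,\dots,k-1$.

Finally, let $i,j\in V$ be distinct and $S=\{2,\dots,k-1\}\cup\{i,j\}$. The integer $k(\mathbf Q(i|S)-\mathbf Q(j|S))/\alpha$ is odd exactly if $ij$ is an edge. So $\theta$ preserves edges. ■

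We run trials $t=1,2,\dots$ on fresh samples. Put $\delta_t:=\gamma2^{-t-1}$. Trial $t$ has three steps.

1. Query each set $\mathcal O(\alpha^{-2}\ln m)$ times, so that with probability at least $9/10$ all probabilities are estimated within $\alpha/(4k^2)$. Round the estimates to the grid $1/k+(\alpha/k^2)\mathbb Z$. If the resulting table equals $\rho\mathbf Q$ for some permutation $\rho$, rename each arm $\rho(i)$ as $i$. Otherwise abandon the trial.
2. Run the given procedure to obtain $\hat Z$. Abandon the trial unless $\hat Z$ is a $(k-1)$-subset of $V$.
3. For each $1<l<m$, choose $S_l\supseteq\{1,l\}$ avoiding $m$ and run $\mathrm{Test}(S_l,1,l,\frac\alpha{2k},\frac{\delta_t}m)$. For one $j\in\hat Z$, run $\mathrm{Test}(\hat Z\cup\{m\},j,m,\frac hk,\delta_t)$. If all tests pass, return the arm now named $1$.

*Correctness.* Consider any model in $\mathcal C$. A wrong answer in trial $t$ requires that the one test directed against the true GCW passes. By Lemma A.2, this has probability at most $\delta_t$. So the trials err with probability at most $\gamma/2$ in total.

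The trials need not stop on every model. As in [2], we therefore alternate their queries with those of a fallback, here Algorithm 1 at level $\gamma/2$, and return the first answer. By Theorem 6.1, whose proof does not use this section, the combination is $\gamma$-correct. It takes at most twice as many samples as the trials alone.

*Cost.* Suppose the true model is $\pi\mathbf P$, or sufficiently close to it. The entries of $\mathbf Q$ lie on the grid, and those of $\mathbf P$ differ from them by at most $\beta/k\le\alpha/(16k^2)$. So with probability at least $9/10$, Step 1 recovers $\pi\mathbf Q$ exactly. By the Claim, the renamed model is then $\theta\mathbf P$, or close to it, for the automorphism $\theta=\rho^{-1}\pi$.

Step 2 then returns $\theta(Z)$ with probability at least $0.85$, allowing for the perturbation. In that case each tested gap is at least $3/4$ of the corresponding parameter $\varepsilon$. All tests then pass with probability at least $1-2\delta_t\ge0.95$. Hence each trial returns an arm with probability at least $1/2$.

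Since $m^k\alpha^{-2}\ln m\le\alpha^{-4}\le h^{-2}$, trial $t$ uses $\mathcal O\big(B+h^{-2}(t+\ln(1/\gamma))\big)$ samples. It is reached with probability at most $2^{1-t}$. Summing over $t$ completes the proof. ∎

*Proof of Lemma 4.4.* The copies have disjoint colors, so every automorphism maps each copy to itself. Within its color class, $z_{p,x}$ is determined by its adjacent handles. Suppose automorphisms of the copies exchange handles according to the vectors $x^{(p)}\in\{0,1\}^b$. Then $z_{p,x}\mapsto z_{p,x\oplus x^{(p)}}$ is the unique extension to these vertices that preserves colors and edges. Fixing the isolated vertices completes the extension. ∎

## C Proofs for Section 5

### C.1 Encoding graph isomorphism

Let $F$ be a vertex-colored graph on $[n]$. Define $F^+$ on $[n]\times\{0,1,2\}$, where the color of $(v,s)$ consists of the color of $v$ and the number $s$. Join $(v,0)$ to $(v,1)$ and to $(v,2)$. Join $(v,1)$ to $(v',2)$ whenever $vv'$ is an edge of $F$. The graph $F^+$ is properly colored, and $F^+\cong F'^+$ if and only if $F\cong F'$.

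Given $F$ and $F'$ on $[n]$, form a switch $W$ from disjoint copies of $F^+$ and $F'^+$ and two handles of a new color. Join $w_0$ to all of $F^+$ and $w_1$ to all of $F'^+$.

Suppose $n\le m/(16k\log_2m)$, and let $b:=\lfloor\log_2(m/(4k))\rfloor$. Then $G(W,b)$ needs
$$(k-1)\big(2^b+b(6n+2)\big)\le m/4+m/2\le m-k$$
vertices, so it fits into $V$. Let $\mathbf P[F,F']$ be the resulting model with $\sigma\equiv0$ and $h=\beta$.

**Lemma C.1.** *If $F\not\cong F'$, then $L(\mathbf P[F,F'],\gamma)\le Ch^{-2}\ln(1/\gamma)$. If $F\cong F'$, then $L(\mathbf P[F,F'],\gamma)\ge cR\,h^{-2}\ln(1/\gamma)$. Both bounds hold on neighborhoods that do not depend on $\gamma$.*

*Proof.* In $W$, the neighborhoods of the handles induce $F^+$ and $F'^+$. So some automorphism of $W$ exchanges the handles if and only if $F\cong F'$.

If $F\not\cong F'$, then every automorphism of $G(W,b)$ fixes $Z$ by Lemma 4.4. Apply Proposition 4.3 with $B=0$.

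If $F\cong F'$, apply such an exchange independently in each copy with probability $1/2$, and extend the result to an automorphism $\theta$. By Lemma 4.4, $\theta(Z)$ is uniform on
$$M=2^{b(k-1)}\ge(m/(8k))^{k-1}$$
sets. Applying Proposition 4.2 to $\mathcal A^{\rm sym}$ and using (2) and (4) gives $L\ge cm^{k-1}h^{-2}$. Theorem 6.1 and $\Delta_m=h/k$ give $L\ge ch^{-2}\ln(1/\gamma)$. The average of these two bounds is the claimed one.

The statement on neighborhoods follows from the two propositions and the continuity of $\Delta_m$. ∎

We use the following form of the theorem of Cai, Fürer and Immerman [7], expressed through the bijective game of [15].

**Theorem C.2 ([7, 15]).** *There is an absolute constant $C_0$ such that, for every $r\ge1$, there are non-isomorphic vertex-colored graphs $F,F'$ on $[n]$, with $n\le C_0r$, and a nonempty family $\mathcal F$ of partial isomorphisms from $F$ to $F'$ with the following properties. The family is closed under restriction. For each $f\in\mathcal F$ with $|\mathrm{dom}f|<r$, there is a bijection $\psi:[n]\to[n]$ such that $f\cup\{(v,\psi(v))\}\in\mathcal F$ for all $v\in[n]$.*

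*Proof of Theorem 5.1.* Apply Theorem C.2 with $r:=\lfloor m/(16kC_0\log_2m)\rfloor$. Set $\mathbf P:=\mathbf P[F,F]$ and $\mathbf P':=\mathbf P[F,F']$. The graphs $F$ and $F'$ use the same colors, and we number arms and colors in the same way in both models. Lemma C.1 gives (ii), including its extension to neighborhoods.

To prove (i), call an arm *movable* if it belongs to the graph attached to $w_1$ in some copy $W_{p,q}$. Write such an arm as $(p,q,v,s)$. For $f\in\mathcal F$, let $\hat f$ send $(p,q,v,s)$ to $(p,q,f(v),s)$ for $v\in\mathrm{dom}f$, and let it fix all arms that are not movable.

The partial map $\hat f$ is injective and preserves colors, edges and non-edges. It fixes the needle and the arms outside $V$. Consequently,
$$\mathbf P(i|S)=\mathbf P'(\hat f(i)|\hat f(S))\quad\text{whenever }i\in S\subseteq\mathrm{dom}\hat f.\tag{7}$$

Call $a,a'\in[m]^r$ *matched* if some $\hat f$ maps $a$ to $a'$ coordinatewise. We show by induction over Definition 3.2 that $\varphi(\mathbf P,a)=\varphi(\mathbf P',a')$ for all formulas $\varphi$ and all matched tuples.

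For Rule 1, this follows from injectivity and (7). For Rule 2, it is immediate.

For Rule 3, delete the coordinate being varied, and restrict $f$ to the vertices $v$ that occur in the remaining $r-1$ coordinates of $a$. Theorem C.2 provides a bijection $\psi$ for this restriction. Define the bijection $\hat\psi$ of $[m]$ in the same way as $\hat f$. For every arm $i$, inserting $i$ into $a$ and $\hat\psi(i)$ into $a'$ at the deleted coordinate gives matched tuples. By the induction hypothesis, the two multisets are equal.

The tuple $(1,\dots,1)$ is matched with itself. Hence all closed formulas with $r$ indices agree on $\mathbf P$ and $\mathbf P'$. ∎

*Proof of Theorem 5.2(b).* Given graphs $F,F'$ on $[n]$ with $n$ large, take $m=n^2$ and write down $\mathbf P[F,F']$. This takes polynomial time, and each entry has $\mathcal O(\ln m)$ bits. By Lemma C.1, the value of $L$ is at least $cm^{k-1}h^{-2}$ if $F\cong F'$ and at most $Ch^{-2}\ln(1/\gamma)$ otherwise. For large $n$, an approximation within $o(m^{k-1})$ separates these cases. ∎

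### C.2 Encoding the nearest codeword problem

The inapproximability of the binary nearest codeword problem goes back to [3]. We need the polynomial factor of [21, Ch. 7, Cor. 15], see also [10]. We state it in the equivalent form where $A$ is a parity-check matrix of the code and $y$ is the syndrome of the target word.

**Theorem C.3 ([21]).** *Given $A\in\mathbb F_2^{n'\times n}$ with $n'\le n$, a vector $y\in\mathbb F_2^{n'}$ and an integer $\omega\in[n]$, it is NP-hard to distinguish the following cases.*

- *Yes: $y$ is a sum of at most $\omega$ columns of $A$.*
- *No: $y$ is not a sum of at most $n^{1/200}\omega$ columns of $A$.*

*Proof of Theorem 5.2(a).* We may assume that $n$ is large. Let $a_1,\dots,a_n$ be the columns of $A$, and put $a_0:=y$.

*The switch.* Consider the following homogeneous system over $\mathbb F_2$ in the variables $\xi_i$ and $x_{j,i}$:
$$x_{j,0}=0,\qquad x_{j,i}=x_{j,i-1}+(a_j)_i\,\xi_i\qquad(0\le j\le n,\ 1\le i\le n').$$
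Each equation involves at most three variables. Every $\xi\in\mathbb F_2^{n'}$ extends to exactly one solution, and in it $x_j:=x_{j,n'}$ equals $\langle a_j,\xi\rangle$.

For each variable $v$, create two vertices $v^0,v^1$ of a new color. For each equation, create one vertex per satisfying assignment of its variables, all of one new color. Join such a vertex to $v^\epsilon$ whenever its assignment gives $v$ the value $\epsilon$. The resulting graph $W$ is properly colored and has at most $8(n+1)^2$ vertices. Its handles are $x_0^0$ and $x_0^1$.

**Claim 1:** The automorphisms of $W$ correspond to the solutions of the system. The pair $\{v^0,v^1\}$ is exchanged exactly if $v=1$ in the solution.

**Proof of Claim 1:** An automorphism fixes or exchanges each pair, and these choices determine its action on the remaining vertices. It maps the all-zero assignment of each equation to a satisfying assignment, so the pattern of exchanges solves the system. Conversely, adding a solution permutes the satisfying assignments of each equation and preserves all edges. ■

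*The model.* Put
$$g:=\lfloor n^{1/200}\rfloor,\qquad b:=\lceil\log_2g\rceil,\qquad m:=k+(k-1)\big(2^b+8b(n+1)^2\big).$$
Then $m\in\Theta(n^2\ln n)$, and $G:=G(W,b)$ fits into $V$. In each copy of $W$, give $x_j^\epsilon$ the sign $(-1)^\epsilon$ for $1\le j\le n$. Give every other vertex the sign $0$. Let $h:=\beta/\lceil\sqrt\omega\rceil$, so that
$$\omega\beta^{-2}\le h^{-2}\le4\omega\beta^{-2}.$$
The model $\mathbf P:=\mathbf P(G,Z,\sigma)$ lies in $\mathcal C_0$. Its table can be written in polynomial time, with $\mathcal O(\ln m)$ bits per entry.

Let $\theta$ be an automorphism of $G$. By Lemma 4.4 and Claim 1, it acts on each copy of $W$ through some vector $\xi$. By (2), the vertex $x_j^0$ of that copy has the sign $(-1)^{\langle a_j,\xi\rangle}$ in $\theta\mathbf P$, for $1\le j\le n$. The needle $\theta(Z)$ corresponds bijectively to the bits $\langle y,\xi\rangle$ of the $(k-1)b$ copies.

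**Claim 2:** In the Yes case, $L(\mathbf P,\gamma)\le C\omega\beta^{-2}\big(\ln^2n+\ln(1/\gamma)\big)$.

**Proof of Claim 2:** Fix $J$ with $|J|\le\omega$ and $y=\sum_{j\in J}a_j$. The algorithm in Definition 3.1 may depend on $\mathbf P$, so it may use $J$.

A vertex $v$ with sign $\pm1$ wins in the set $S=[k-1]\cup\{v\}$ with probability $\mathbf Q(v|S)\pm\beta(k-1)/k^2$. Take $\mathcal O(\beta^{-2}\ln n)$ samples for each vertex $x_j^0$, $j\in J$, in each copy. By Hoeffding's inequality and a union bound, all these signs are read correctly with probability at least $9/10$.

In each copy, the product of the signs is $(-1)^{\langle y,\xi\rangle}$, so they determine $\theta(Z)$. Proposition 4.3 applies with $B\in\mathcal O(b\,\omega\beta^{-2}\ln n)$. ■

**Claim 3:** In the No case, $L(\mathbf P,\gamma)\ge g\omega\beta^{-2}/60$.

**Proof of Claim 3:** Choose $\xi$ uniformly and independently in each copy, and let $\theta$ be the resulting automorphism. Put $d:=g\omega$.

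The vector $y$ is outside the span of any $d$ or fewer columns. Within each copy, $\langle y,\xi\rangle$ is therefore uniform and independent of any $d$ or fewer of the bits $\langle a_j,\xi\rangle$, $j\in[n]$. The copies are independent. Hence $\theta(Z)$ is uniform on $M=2^{(k-1)b}\ge g$ sets, and it is independent of any $d$ or fewer entries of $\sigma\circ\theta^{-1}$.

For large $n$, we have $d\ge g\ge2(k-1)b=2\log_2M$. Apply Proposition 4.2 to $\mathcal A^{\rm sym}$, using (2) and (4). Both $Mh^{-2}$ and $d\beta^{-2}$ are at least $g\omega\beta^{-2}$. ■

For fixed $\gamma$, the bounds in Claims 3 and 2 have ratio $\Omega(n^{1/200}/\ln^2n)$. Since $m\in\mathcal O(n^2\ln n)$, this exceeds $m^{1/401}$ for large $n$. An approximation within that factor thus decides the problem of Theorem C.3. ∎

### C.3 A single learner

*Proof of Theorem 5.3.* Let $G$ have no edges and pairwise distinct colors, and take $\sigma\equiv0$ and $h=\beta$. The only automorphism is the identity. By Proposition 4.3, every $\mathbf P_Z:=\mathbf P(G,Z,\mathbf 0)$ satisfies $L(\mathbf P_Z,\gamma)\le Ch^{-2}\ln(1/\gamma)$.

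Now let $Z$ be uniform on all $\binom{m-k}{k-1}\ge cm^{k-1}$ possible needles. Proposition 4.2, applied to $\mathcal A^{\rm sym}$, and (4) give some $Z$ with $\overline T(\mathcal A,\mathbf P_Z)\ge cm^{k-1}h^{-2}$.

The ratio $\overline T(\mathcal A,\mathbf P_Z)/L(\mathbf P_Z,\gamma)$ is thus at least $cm^{k-1}/\ln(1/\gamma)$. It is also at least $1$, and hence of order at least $R$. The bound on the gaps follows from Lemma 4.1. ∎

## D Proof of Theorem 6.1

**Part 1: The lower bound.** We follow [14, Thm. 5.2], with a slightly different alternative. Fix $l\ne i^*$ and let $t:=2\Delta_l/(1+2\Delta_l)\le2/3$. For $S\ni l$, put
$$\mathbf P^{[l]}(j|S):=(1-t)\mathbf P(j|S)+t\,\mathbf 1\{j=l\},$$
and leave the other sets unchanged.

In each set containing $l$, this arm now leads by at least $t-(1-t)\Delta_l=(1-t)\Delta_l>0$. So $l$ is a strict GCW of $\mathbf P^{[l]}$, and $\mathbf P^{[l]}(l|S)\ge1/k$. Using $\mathrm{KL}\le\chi^2$,
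$$\mathrm{KL}\big(\mathbf P(\cdot|S),\mathbf P^{[l]}(\cdot|S)\big)\le kt^2+\frac{t^2}{1-t}\le4(k+3)\Delta_l^2.$$

Let $\mathcal A$ be $\gamma$-correct, and let $T_l$ count its queries that contain $l$. Apply (3) and data processing to the event that $\mathcal A$ returns $i^*$ by time $N$, and let $N\to\infty$. This gives
$$4(k+3)\Delta_l^2\,\mathbb E_{\mathbf P}[T_l]\ge(1-2\gamma)\ln\frac{1-\gamma}\gamma\ge\frac12\ln\frac1\gamma.$$
Since $\sum_lT_l\le kT^{\mathcal A}$, we obtain
$$\mathbb E_{\mathbf P}[T^{\mathcal A}]\ge\frac{H(\mathbf P)\ln(1/\gamma)}{8k(k+3)}.$$
The right-hand side is invariant under relabeling, so it also bounds $L(\mathbf P,\gamma)$ from below.

**Part 2: Analysis of Algorithm 1.** Each test uses fresh samples. By Lemma A.2, the GCW is eliminated with probability at most $\sum_s\gamma\nu_s/2\le\gamma$.

Among $K$ bandit arms with rewards in $[-1,1]$, median elimination finds an $\varepsilon$-optimal one with probability at least $15/16$ using $\mathcal O(K\varepsilon^{-2})$ samples [9]. Stage $s$ therefore costs at most
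$$C4^s\big(m^{k-1}+\ln(1/\gamma)+\ln(1/\nu_s)\big).$$

Fix $l\ne i^*$ and let $s_l:=\lceil\log_2(2/\Delta_l)\rceil$. In a stage $s\ge s_l$, the selected pair has gap at least $\Delta_l-2^{-s}\ge2^{-s}$ with probability at least $15/16$. So the stage fails to eliminate $l$ with probability at most $1/16+1/20\le1/8$. Stage $s$ is thus reached with probability at most $8^{-\max\{s-s_l,0\}}$.

Let $\tau_l$ be the number of samples that the process of $l$ needs when run on its own. This number is almost surely finite. The process of the GCW draws at most $\max_{l\ne i^*}\tau_l$ samples before the algorithm stops, so $T^{\mathcal A}\le2\sum_{l\ne i^*}\tau_l$. This proves almost sure termination and $\gamma$-correctness.

Suppose now that
$$\ln(1/\nu_s)\le Cm+2|s-s_l|\qquad\text{for all }s\ge1\text{ and }l\ne i^*.\tag{8}$$
The expected stage costs then decrease geometrically on both sides of $s_l$, up to a factor linear in $|s-s_l|$. Since $4^{s_l}\le16\Delta_l^{-2}$ and $m\le m^{k-1}$, summing them gives
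$$\mathbb E[\tau_l]\le C\Delta_l^{-2}\big(m^{k-1}+\ln(1/\gamma)\big).$$
Hence
$$\mathbb E_{\mathbf P}[T^{\mathcal A}]\le CR\cdot H(\mathbf P)\ln(1/\gamma).\tag{9}$$

**Part 3: Choice of the weights.** To bound $L(\mathbf P,\gamma)$, use
$$\nu_s:=\frac1{3m}\sum_{l\ne i^*}2^{-|s-s_l|}.$$
These weights sum to at most $1$. They satisfy (8) for every relabeling of $\mathbf P$, so (9) gives the upper bound on $L$.

The default weights satisfy $\ln(1/\nu_s)\le2\ln(s_l+1)+2|s-s_l|$. If all $\Delta_l\ge2^{-2^m}$, then $s_l\le2^m+1$ and (8) holds. Combining (9) with Part 1 gives $\mathbb E_{\mathbf P}[T^{\mathcal A}]\le CR\cdot L(\mathbf P,\gamma)$. ∎
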